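\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Av}{Av}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title[High-rank signals in compound-Gaussian noise]{Optimal estimation of a high-rank signal covariance with regular spectrum in compound-Gaussian noise, for $n\geq CN$}
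\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We observe $n$ vectors $y_i=A_Ns_i+\sqrt{\tau_i}z_i\in\mathbb{C}^N$, a Gaussian signal in white compound-Gaussian noise, with $N/n\to c$. The spectrum of $B_N=A_NA_N^*$ is bounded and converges, and its rank may be proportional to $N$. The textures $\tau_i$ are i.i.d.\ with $\E\tau_i=1$ and $\E\tau_i^{-4}<\infty$. Our benchmark is the smallest Frobenius risk of a unitarily equivariant estimator of $B_N$ that is told the eigenvalues of $B_N$ and all the textures.

Suppose that the limiting spectrum is regular (for instance finitely supported, or Marchenko--Pastur) and that $c$ is below a constant depending on this spectrum and on the texture law. We prove that the benchmark converges and identify its limit. We also show that an estimator using the data alone comes arbitrarily close to it in $O(N^3)$ operations. This estimator is built from noncommutative polynomials in several weighted sample covariance matrices. The same conclusions hold for every $c$ if the limiting spectrum is regular and fills an interval away from zero, and the signal-to-noise ratio is high enough or low enough. For general parameters we obtain only upper and lower bounds.

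In contrast, under the hypotheses of Alouini and Kammoun, no equivariant estimator that keeps the eigenvectors of Maronna's M-estimator reaches the benchmark, unless the limiting spectrum or the texture law is a point mass.
\end{abstract}

\maketitle

\section{Introduction}
In array processing, the object of interest is the covariance matrix $B_N$ of the signal, and the number $n$ of observations is often comparable to their dimension $N$. In white Gaussian noise this problem is well understood. The sample covariance matrix is sufficient, so an estimator that favours no direction may as well keep its eigenvectors. The best correction of its eigenvalues was found by Ledoit and P\'ech\'e \cite{LP} and made into an estimator by Ledoit and Wolf \cite{LW}.

In impulsive noise, the usual substitute for the sample covariance matrix is Maronna's M-estimator \cite{Mar}. Couillet, Pascal and Silverstein \cite{CPS} showed that for elliptical samples it behaves like a weighted sample covariance matrix. Alouini and Kammoun \cite{AK} proved the same for a high-rank Gaussian signal added to elliptical noise, with a view to inference on the signal. These results describe one estimator. They do not say how well $B_N$ can be estimated, or whether Maronna's estimator is the right starting point.

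The obstacle is that the conditional covariances $B_N+\tau_iI_N$ of the observations are not proportional to each other. For fixed rank, Hong, Fessler and Balzano \cite{HFB} showed that the best weights for a source of power $\lambda$ are $1/(\tau_i(\lambda+\tau_i))$. Each source thus calls for its own weighted matrix, and when there are of order $N$ sources they cannot be treated one at a time. Recent shrinkage methods for related models \cite{BDP,XJ} work with the eigenvectors of one matrix. The optimal estimator, however, is a posterior mean over the unitary group involving several noncommuting matrices. Multi-matrix averages of this kind are understood for small potentials \cite{CGM} and for convex ones \cite{Jek}. Their approximation by polynomials is tied to the equality of Voiculescu's two free entropies, which is now known to fail in general \cite{OAI,Jek2}.

We study this problem for compound-Gaussian noise, under the moment and convergence assumptions of Section \ref{sec:main}. We bound the optimal risk from below and from above by the squared distances from one vector to two subspaces of an explicit Hilbert space. The upper bound is attained by a data-driven estimator. The main result, Theorem \ref{th:exact}, gives conditions under which the two bounds coincide. They hold for every regular limiting spectrum once $n\geq CN$, where $C$ depends on that spectrum and on the texture law. The ratio $N/n$ does not tend to zero, and the risk obtained is the exact limit. To our knowledge, the optimal risk had not been determined in this model for any non-constant texture law together with a limiting spectrum having three or more points. We also show that, under the hypotheses of \cite{AK} and outside two degenerate cases, Maronna's eigenvectors entail a loss that does not vanish.

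Several ingredients have precedents. The lower bound is an inequality of Bhattacharyya type \cite{Bha}. The Hilbert space is an operator-valued Fock space as in \cite{Shl}, and the role of $\int|\lambda-z|^{-2}\mu(d\lambda)$ is familiar from Biane \cite{Bia}. Polynomial estimators were used for the denoising of one matrix in \cite{Sem}, unbiased products over distinct samples in \cite{KV}, and sample splitting in \cite{Lam}. The new step is the comparison of the two subspaces.

{\it Notations:} $\|\cdot\|$ is the norm of a vector or the operator norm. For $N\times N$ matrices, $\langle M,M'\rangle=\frac1N\Tr M^*M'$, $\|M\|_2^2=\langle M,M\rangle$ and $[M,M']=MM'-M'M$. The matrix units are $E_{kl}$. We write $(d)_m=d(d-1)\cdots(d-m+1)$.

\section{Assumptions and main results}\label{sec:main}
The observations are
$$
y_i=A_Ns_i+\sqrt{\tau_i}\,z_i\in\mathbb{C}^N,\qquad i=1,\dots,n,
$$
where $A_N$ is a deterministic $N\times K$ matrix. We wish to estimate $B_N=A_NA_N^*$.

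\begin{assumption}\label{ass:regime}
$c_N=N/n\to c\in(0,\infty)$, $\|B_N\|\leq\lambda_*$ for a constant $\lambda_*$, and the empirical spectral distribution of $B_N$ converges weakly to $\mu$.
\end{assumption}

\begin{assumption}\label{ass:stat}
The variables $s_i\sim\mathcal{CN}(0,I_K)$, $z_i\sim\mathcal{CN}(0,I_N)$ and $\tau_i\sim\nu$ are all independent. The law $\nu$ on $(0,\infty)$ satisfies $\int t\,\nu(dt)=1$ and $\int t^{-4}\nu(dt)<\infty$.
\end{assumption}

Student noise with finite variance is an example. The condition $\int t\,\nu(dt)=1$ makes $B_N$ identifiable, since $B_N+\tau_iI_N$ is unchanged when a constant is moved from one term to the other. All expectations below are conditional on the textures, and all statements hold for almost every texture sequence.

\subsection*{The benchmark} A matrix-valued estimator $G$ is \emph{equivariant} if $G(Uy_1,\dots,Uy_n)=UG(y_1,\dots,y_n)U^*$ for every unitary $U$. Set
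$$
\cR(G)=\E\|G-B_N\|_2^2,\qquad R_N=\inf_{G\text{ equivariant}}\cR(G).
$$
In the infimum, $G$ may depend on the eigenvalues of $B_N$ and on the textures, and its computing time is unlimited. By averaging over the unitary group, $R_N$ is also the minimax risk of \emph{all} estimators over the orbit $\{UB_NU^*\}$.

\subsection*{The estimator} Fix an integer $d\geq1$. For $0\leq l\leq d$, let $J_l$ be the set of $i\leq n$ congruent to $l$ modulo $d+1$. With $r_i=\|y_i\|^2/N$, define
\begin{gather*}
S_{l,j}=\frac1{|J_l|}\sum_{i\in J_l}\frac{y_iy_i^*}{(1+r_i)^j},\qquad 1\leq l,j\leq d,\\
\tilde B=\frac{\sum_{i\in J_0}(1+r_i)^{-1}(y_iy_i^*-r_iI_N)}{\sum_{i\in J_0}(1+r_i)^{-1}}+\Big(\frac1n\sum_{i=1}^nr_i-1\Big)I_N.
\end{gather*}
Let $\mathcal P_d$ be the set of linear combinations, with coefficients of modulus at most $d$, of $I_N$ and of the products of at most $d$ matrices $S_{l,j}$. Take the element of $\mathcal P_d$ closest to $\tilde B$ in $\|\cdot\|_2$, take its Hermitian part, and clip the eigenvalues to $[0,d]$. We call the result $\hat B_N^{(d)}$. It is equivariant and depends only on the data. For fixed $d$ it needs $O(N^3)$ operations and one convex quadratic program of fixed size.

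\subsection*{The limiting problem} For $x=(\lambda_0,t_1,\lambda_1,\dots,t_m,\lambda_m)$, let
$$
s(x)=\prod_{j=1}^m(\lambda_{j-1}+t_j)(\lambda_j+t_j),\qquad p_m=\mu\otimes(\nu\otimes\mu)^{\otimes m}.
$$
Let $\cF_m=L^2(c^ms\,p_m)$ and $\cF=\bigoplus_{m\geq0}\cF_m$. Denote by $\one$ the constant function $1$ in $\cF_0$, and by $b$ the operator of multiplication by $\lambda_0$ on $\cF$.

Let $\cA$ be the set of real functions $w$ on $[0,\infty)$ such that $(1+t)w(t)$ is continuous and has a finite limit at infinity. For $w\in\cA$ put $\bar w=\int w\,d\nu$ and $T_w=\bar w\,b+L_w$, where
$$
(L_w\xi)_0=0,\qquad (L_w\xi)_{m+1}(\lambda_0,t_1,\lambda_1,\dots)=w(t_1)\,\xi_m(\lambda_1,\dots).
$$
The norm of $T_w$ is at most a constant times $\sup_t(1+t)|w(t)|$. Let $\cV$ be the closed span of the vectors $T_{w_1}\cdots T_{w_m}\one$, $m\geq0$. Let $\cH$ be the space of $\xi\in\cF$ such that, for all $1\leq j\leq m$ and almost everywhere,
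\begin{equation}\label{eq:H}
(\lambda_{j-1}-\lambda_j)\int\xi_m(x)\,\nu(dt_j)=\xi_{m-1}(x')-\xi_{m-1}(x'').
\end{equation}
Here $x'$ is $x$ with $t_j,\lambda_j$ deleted, and $x''$ is $x$ with $\lambda_{j-1},t_j$ deleted. The integral converges almost everywhere because $\int t^{-2}d\nu<\infty$. Finally, set
$$
R_-=\dist(b\one,\cH)^2,\qquad R_+=\dist(b\one,\cV)^2.
$$

\begin{theorem}[Bounds]\label{th:bounds}
Under Assumptions \ref{ass:regime} and \ref{ass:stat},
$$
R_-\leq\liminf_NR_N\leq\limsup_NR_N\leq\limsup_{d\to\infty}\limsup_N\cR(\hat B_N^{(d)})\leq R_+.
$$
\end{theorem}

To close the gap we use the following condition on the spectrum.

\begin{assumption}[Regular spectrum]\label{ass:reg}
The support of $\mu$ is a finite union of points and intervals. There are $\alpha<2$ and $C_0\geq1$ such that, for $x\in\supp\mu$ and $0<r\leq r'$,
$$
\mu([x-r',x+r'])\leq C_0\,(r'/r)^\alpha\,\mu([x-r,x+r]).
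$$
\end{assumption}

Let $[\lambda_-,\lambda_+]$ be the convex hull of $\supp\mu$, and let $\Delta=\lambda_+-\lambda_-$. Let $\gap(\mu)$ be the smallest distance between two components of the support, with $\gap(\mu)=\infty$ if there is only one. Put $\omega(t)=1/(\lambda_-+t)$. Let $\bar\omega$ and $h$ be the mean and the standard deviation of $\omega$ under the probability measure proportional to $\omega^2\nu$. Thus $h$ measures how unequal the informative observations are. Set
$$
\Gamma=\frac1c\int\omega^2d\nu,\qquad\delta=\min(\Delta,\Gamma^{-1/2}),\qquad\Theta=1+\Delta\bar\omega.
$$

\begin{theorem}[Optimality]\label{th:exact}
Let Assumptions \ref{ass:regime} and \ref{ass:stat} hold, together with one of the following conditions:
\begin{enumerate}[i)]
\item $\Gamma\Delta^2<1$;
\item Assumption \ref{ass:reg} holds, and
$$
\delta\Big(h+\frac1{\gap(\mu)}\Big)\leq\varepsilon_0:=\frac1{4\Theta}\,(256\,C_0\Theta^4)^{-1/(2-\alpha)}.
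$$
\end{enumerate}
Then $R_-=R_+$. Consequently $R_N\to R_+$, and
$$
\lim_{d\to\infty}\limsup_N\big(\cR(\hat B_N^{(d)})-R_N\big)=0.
$$
\end{theorem}

\begin{corollary}\label{cor:regimes}
Let Assumptions \ref{ass:regime}--\ref{ass:reg} hold.
\begin{enumerate}[i)]
\item There is $c_0(\mu,\nu)>0$ such that the conclusions of Theorem \ref{th:exact} hold for all $c\leq c_0$.
\item Suppose that $\supp\mu$ is an interval with $\lambda_->0$, and replace $B_N$ by $\rho B_N$. Then the conclusions hold for all $(c,\rho)$ outside a compact subset of $(0,\infty)^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For i), $\delta=O(\sqrt c)$, while $h$, $\gap(\mu)$ and $\varepsilon_0$ do not depend on $c$.

For ii), scaling does not change $\alpha$ or $C_0$, and $\Theta\leq\lambda_+/\lambda_-$. So $\varepsilon_0$ is bounded below uniformly in $\rho$. The product $\Delta h$ does not depend on $c$. It tends to $0$ as $\rho\to0$, because $h$ stays bounded. It also tends to $0$ as $\rho\to\infty$, because $\rho\omega$ then converges boundedly to a constant. Hence condition ii) holds for every $c$ when $\rho$ lies outside a compact interval. On that interval, $\delta h=O(\sqrt c)$ and $\Gamma\Delta^2=O(1/c)$ uniformly.
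\end{proof}

Our last result shows that one weighted matrix is not enough. For $w\in\cA$, write $S_w=\frac1n\sum_iw(\tau_i)y_iy_i^*$.

\begin{theorem}\label{th:single}
Let Assumptions \ref{ass:regime} and \ref{ass:stat} hold, and let $w\in\cA$. Suppose that $w(t)(\lambda+t)(\lambda'+t)$ is not $\nu$-a.e.\ constant for some $\lambda\neq\lambda'$ in $\supp\mu$. Let $C_N$ be random matrices with $\|C_N-S_w\|\to0$ in probability. Then every sequence of Hermitian equivariant estimators $F_N$ commuting with $C_N$ satisfies
$$
\liminf_N\big(\cR(F_N)-R_N\big)>0.
$$
\end{theorem}

If $\nu$ is not a point mass and $\supp\mu$ has at least three points, every positive $w\in\cA$ meets the hypothesis. Indeed $(\lambda'+t)/(\lambda''+t)$ is strictly monotone in $t$ for $\lambda'\neq\lambda''$. For Maronna's weights, two points suffice.

\begin{corollary}\label{cor:maronna}
Let Assumptions \ref{ass:regime} and \ref{ass:stat} hold, together with the hypotheses of \cite[Corollary 2.3]{AK}. (These include $c<1$, conditions on Maronna's weight function and a tail condition on the textures.) Suppose that neither $\mu$ nor $\nu$ is a point mass. Then the conclusion of Theorem \ref{th:single} holds with Maronna's estimator $\hat C_N$ as $C_N$.
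\end{corollary}
\begin{proof}
Our model is that of \cite{AK} with textures $\tau_i'=\tau_i\|z_i\|^2/N$. The cited result states that
$$
\Big\|\hat C_N-\frac1n\sum_iv(\chi_\infty+\gamma_\infty\tau_i')\,y_iy_i^*\Big\|\to0\quad\text{a.s.}
$$
Here $v$ is positive, continuous and non-increasing, and $\psi(x)=xv(x)$ is increasing and bounded. The constants have the form $\chi_\infty=\int\lambda f\,d\mu$ and $\gamma_\infty=\int f\,d\mu$ with $f>0$.

Since $\max_i|\tau_i'/\tau_i-1|\to0$, the two monotonicity properties and Lemma \ref{lem:norm} let us replace $\tau_i'$ by $\tau_i$. So we may take $w(t)=v(\chi_\infty+\gamma_\infty t)$, which lies in $\cA$. As $\chi_\infty\geq\lambda_-\gamma_\infty$, the function
$$
w(t)(\lambda_-+t)(\lambda_++t)=\psi(\chi_\infty+\gamma_\infty t)\,\frac{\lambda_-+t}{\chi_\infty+\gamma_\infty t}\,(\lambda_++t)
$$
is strictly increasing. Theorem \ref{th:single} applies.
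\end{proof}

\begin{remark}
We do not know whether $R_-=R_+$ for all $(\mu,\nu,c)$. The constant $\varepsilon_0$ is very small and has not been optimized, and we give no rate in $d$. The lower bound uses that the noise is compound-Gaussian, so it does not cover every elliptical noise allowed in \cite{AK}.
\end{remark}

\section{Examples}
Assumption \ref{ass:reg} holds if $\mu$ consists of finitely many isolated atoms and finitely many disjoint intervals $[a,a']$, each carrying a density comparable to $(\lambda-a)^p(a'-\lambda)^{p'}$ with $|p|,|p'|<1$. This includes sources with finitely many power levels. It also includes every Marchenko--Pastur law, and so the signal model simulated in \cite{AK}.

The first terms of the two bounds are explicit. Let $\bar\lambda$ be the mean of $\mu$. Minimizing over the vectors $a\one+T_w\one$ of $\cV$ gives, for non-degenerate $\mu$,
$$
R_+\leq\Big(\frac1{\operatorname{Var}\mu}+\frac1c\int\frac{\nu(dt)}{(\bar\lambda+t)^2}\Big)^{-1}.
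$$
Keeping only $m=1$ in \eqref{eq:H} and applying the Cauchy--Schwarz inequality in $t_1$ gives
$$
R_-\geq\inf_f\bigg\{\int|f(\lambda)-\lambda|^2\mu(d\lambda)+c\iint_{\lambda\neq\lambda'}\Big|\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}\Big|^2\frac{\mu(d\lambda)\mu(d\lambda')}{I(\lambda,\lambda')}\bigg\},
$$
where $I(\lambda,\lambda')=\int(\lambda+t)^{-1}(\lambda'+t)^{-1}\nu(dt)$. Equality in that step requires a different weight for each pair of eigenvalues.

\section{Proofs}
\subsection{Heuristic analysis}
This subsection explains the plan and is not used in the proofs. In an eigenbasis of $B_N$, the entries of the data are independent Gaussian variables. Expand the entry $(k_0,k_m)$ of an estimator in Hermite polynomials, and keep the terms attached to paths $k_0,i_1,k_1,\dots,i_m,k_m$ that alternate between coordinates and observations. Their coefficients form a vector $\xi\in\cF$, and Bessel's inequality bounds the risk below by $\|\xi-b\one\|^2$. An estimator does not know the eigenbasis, and this forces \eqref{eq:H}. Conversely, multiplying by a weighted sample covariance matrix, corrected for the noise and for repeated samples, acts on $\xi$ as $T_w$. So every estimator gives a point of $\cH$, and polynomial estimators fill $\cV$.

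It remains to show that $\cH$ does not come closer to $b\one$ than $\cV$ does. The residual of $b\one$ after projection on $\cV$ lies in a subspace $\cD$ on which the adjoints of the $T_w$ act through self-adjoint operators $Y_t$. Relation \eqref{eq:H} expresses the correlation between $\cD$ and $\cH$ in terms of itself, once for each $\lambda$. We are free to average over $\lambda$. If the $Y_t$ were all equal, we would put the weight near their spectral values and obtain a contraction. They differ, but their differences factor through the block of $b$ that couples $\cV$ to $\cD$. This block obeys a bound at every spectral scale (Lemma \ref{lem:coupling}), which preserves the contraction.

\subsection{Rigorous proofs}
By equivariance we take $B_N=\operatorname{diag}(\beta_1,\dots,\beta_N)$. We fix a texture sequence such that $\frac1n\sum_i\tau_i\to1$ and $\frac1n\sum_i\tau_i^{-2}\to\int t^{-2}d\nu$, and such that the empirical law of $(\tau_i)_{i\in J_l}$ converges to $\nu$ for all $d$ and $l$. Almost every sequence qualifies. It follows that
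\begin{equation}\label{eq:textures}
\frac1n\sum_i\tau_i^{-2}\delta_{\tau_i}\to t^{-2}\nu(dt)\ \text{ weakly},\qquad\frac1n\max_{i\leq n}\tau_i^{-2}\to0.
\end{equation}

\subsubsection{Preliminary results}\mbox{}

\noindent{\bf The coefficients of an equivariant estimator.}
Let $G$ be bounded and equivariant. For positive definite $\Sigma_1,\dots,\Sigma_n$, let $\Phi(\Sigma_1,\dots,\Sigma_n)$ be the mean of $G$ when the $y_i\sim\mathcal{CN}(0,\Sigma_i)$ are independent. This function is smooth. We extend its directional derivatives complex-linearly to all matrix directions.

A \emph{path} of length $m$ is a sequence $\pi=(k_0,i_1,k_1,\dots,i_m,k_m)$ with distinct $k_j\leq N$ and arbitrary $i_j\leq n$. It is \emph{simple} if the $i_j$ are distinct too. A function of $x$ is evaluated at $\pi$ by setting $x=(\beta_{k_0},\tau_{i_1},\dots,\beta_{k_m})$. Let $\partial_\pi$ be the product over $j$ of the derivatives in $\Sigma_{i_j}$ in the direction $E_{k_{j-1}k_j}$. Define
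$$
g(\pi)=n^m(\partial_\pi\Phi)_{k_0k_m}\Big|_{\Sigma_i=B_N+\tau_iI_N},\qquad\Av_m[f]=\frac1{N^{m+1}n^m}\sum_{\pi\text{ of length }m}f(\pi).
$$

\begin{lemma}\label{lem:coef}
For $m\geq1$ we have $c_N^m\Av_m[s|g|^2]\leq m!\,\cR(G)$. Moreover,
\begin{equation}\label{eq:bessel}
\frac1N\sum_k|g(k)-\beta_k|^2+\sum_{m\geq1}c_N^m\Av_m[1_{\rm simple}\,s|g|^2]\leq\cR(G).
\end{equation}
For $1\leq j\leq m$, let $\pi'$ be $\pi$ with $i_j,k_j$ deleted, and $\pi''$ be $\pi$ with $k_{j-1},i_j$ deleted. Then
\begin{equation}\label{eq:ward}
(\beta_{k_{j-1}}-\beta_{k_j})\,\frac1n\sum_{i_j=1}^ng(\pi)=g(\pi')-g(\pi'').
\end{equation}
\end{lemma}
\begin{proof}
Differentiating the density of $\mathcal{CN}(0,\Sigma)$ in the direction $E_{kl}$ is the same as applying $\partial^2/\partial y(k)\partial\overline{y(l)}$ to it. Hence $g(\pi)=n^m\E[G_{k_0k_m}H_\pi]$, where $H_\pi$ is a product over some entries $y=y_i(k)$ of factors
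$$
-\bar y/\sigma,\qquad-y/\sigma,\qquad(|y|^2-\sigma)/\sigma^2,\qquad\text{with }\sigma=\beta_k+\tau_i.
$$
No other factor occurs, because the $k_j$ are distinct. Thus $\E|H_\pi|^2=1/s(\pi)$, and any two of these polynomials are equal or orthogonal. A path is determined by $H_\pi$ and the order of its $k_j$, so for given endpoints at most $m!$ paths share a polynomial. A simple path is determined by $H_\pi$ alone. Bessel's inequality for each entry of $G-B_N$ gives the two inequalities.

Equivariance gives $\Phi(U\Sigma_1U^*,\dots,U\Sigma_nU^*)=U\Phi U^*$. Writing $D_i$ for the derivative in $\Sigma_i$, we get
$$
\sum_iD_i\Phi\big([X,\Sigma_i]\big)=[X,\Phi]
$$
for anti-Hermitian $X$, hence for all $X$. Take $X=E_{kl}$ with $k=k_{j-1}$ and $l=k_j$. Apply the $m-1$ derivatives of $\partial_\pi$ other than the $j$-th, multiply by $n^{m-1}$, and take the entry $(k_0,k_m)$ at $\Sigma_i=B_N+\tau_iI_N$.

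When all derivatives fall on $D_i\Phi$, we obtain $(\beta_l-\beta_k)\frac1n\sum_{i_j}g(\pi)$. When one falls on the commutator, its direction $E$ becomes $[E_{kl},E]$. This vanishes except in two cases:
$$
[E_{kl},E_{lk_{j+1}}]=E_{kk_{j+1}}\quad(j<m),\qquad[E_{kl},E_{k_{j-2}k}]=-E_{k_{j-2}l}\quad(j>1).
$$
They contribute $g(\pi')$ and $-g(\pi'')$. The right-hand side contributes $1_{j=1}g(\pi'')-1_{j=m}g(\pi')$. Collecting terms gives \eqref{eq:ward} in all cases.
\end{proof}

\noindent{\bf The residual space.}
For $\xi\in\cF$, define the \emph{sections} $\xi^{\lambda,t}=(\xi_{m+1}(\lambda,t,\cdot))_{m\geq0}$. Then
\begin{equation}\label{eq:norm}
\|\xi\|^2=\int|\xi_0|^2d\mu+c\iint(\lambda+t)\,\langle\xi^{\lambda,t},(b+t)\xi^{\lambda,t}\rangle\,\mu(d\lambda)\nu(dt).
\end{equation}
So almost all sections lie in $\cF$, and convergence in $\cF$ implies a.e.\ convergence of the sections along a subsequence. The relations \eqref{eq:H} with $j\geq2$ show that almost all sections of a vector of $\cH$ lie in $\cH$.

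Let $\cW$ be the space of vectors almost all of whose sections lie in $\cV$. It is closed, it is invariant under $b$, and it contains $\cF_0$. It also contains $\cV$, by induction from $(T_w\xi)^{\lambda,t}=\bar w\lambda\xi^{\lambda,t}+w(t)\xi$. Let $\cD=\cW\ominus\cV$. On $\cW=\cV\oplus\cD$ write
$$
b=\begin{pmatrix}\hat b&V^*\\V&Y_\infty\end{pmatrix},\qquad Y_t=Y_\infty-V(\hat b+t)^{-1}V^*\quad(t>0).
$$
As $Y_t+t$ is a Schur complement of $b+t$, we have $\lambda_-\leq Y_t\leq\lambda_+$. For $\zeta\in\cF$, put
$$
a_t\zeta=c\int(\lambda+t)\,\zeta^{\lambda,t}\,\mu(d\lambda).
$$

\begin{lemma}\label{lem:structure}
If $\zeta\in\cD$, then $a_t\zeta=-(\hat b+t)^{-1}V^*\zeta$ for $\nu$-a.e.\ $t$. If $\xi\in\cH$, then for $\mu$-a.e.\ $\lambda$ and all $\zeta\in\cD$,
\begin{equation}\label{eq:key}
\langle\zeta,\xi\rangle=\int\langle(Y_t-\lambda)\zeta,\xi^{\lambda,t}\rangle\,\nu(dt).
\end{equation}
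\end{lemma}
\begin{proof}
Suppose that $\eta\in\cF$ has $\eta_0=0$ and sections $\eta^{\lambda,t}=F_t$ not depending on $\lambda$. Polarizing \eqref{eq:norm} gives
\begin{equation}\label{eq:frozen}
\langle\zeta,\eta\rangle=\int\langle(b+t)a_t\zeta,F_t\rangle\,\nu(dt).
\end{equation}
For $\zeta\in\cD$, $\xi\in\cV$ and $w\in\cA$, it follows that
$$
0=\langle\zeta,T_w\xi\rangle=\int w(t)\,\langle b\zeta+(b+t)a_t\zeta,\xi\rangle\,\nu(dt).
$$
Since $w$ is arbitrary and $\cV$ is separable, $b\zeta+(b+t)a_t\zeta$ is orthogonal to $\cV$ for a.e.\ $t$. Also $a_t\zeta\in\cV$, because $\zeta\in\cW$. The component in $\cV$ therefore reads $V^*\zeta+(\hat b+t)a_t\zeta=0$, which is the first claim. The component in $\cD$ then gives
\begin{equation}\label{eq:Yt}
b\zeta+(b+t)a_t\zeta=Y_t\zeta.
\end{equation}

Now let $\xi\in\cH$. By \eqref{eq:norm} and $\int t^{-2}d\nu<\infty$, we have $\int\|\xi^{\lambda,t}\|\nu(dt)<\infty$ for a.e.\ $\lambda$. The relations \eqref{eq:H} with $j=1$ say that, for a.e.\ $\lambda$,
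$$
\xi=\xi_0(\lambda)\one+\eta+(b-\lambda)\int\xi^{\lambda,t}\,\nu(dt),
$$
where $\eta_0=0$ and $\eta^{\lambda',t}=\xi^{\lambda,t}$. In particular $\eta\in\cF$. Take the inner product with $\zeta\in\cD$, which is orthogonal to $\one$, and use \eqref{eq:frozen} and \eqref{eq:Yt}.
\end{proof}

Translating $\lambda$ by $-\lambda_-$ and $t$ by $\lambda_-$ changes none of $\cF$, $\cH$, $\cV$, $R_\pm$, or the quantities in Theorem \ref{th:exact}. In the next two lemmas and in the proof of that theorem, we therefore assume $\lambda_-=0$, so that $\lambda_+=\Delta$ and $\omega(t)=1/t$. The normalization $\int t\,d\nu=1$ is not used there.

\begin{lemma}\label{lem:criterion}
Let $q<1$. Suppose that every $\zeta\in\cD$ can be written as $\int\zeta_\lambda\,\mu(d\lambda)$, with $\zeta_\lambda\in\cD$ and
\begin{equation}\label{eq:criterion}
\iint\frac{\|(Y_t-\lambda)\zeta_\lambda\|^2}{c\,t^2}\,\mu(d\lambda)\nu(dt)\leq q\|\zeta\|^2.
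\end{equation}
Then $\cH\perp\cD$ and $R_-\geq R_+$.
\end{lemma}
\begin{proof}
Let $\theta\leq1$ be the smallest constant such that $|\langle\zeta,\xi\rangle|\leq\theta\|\zeta\|\|\xi\|$ on $\cD\times\cH$. Apply \eqref{eq:key} to $\zeta_\lambda$ and integrate over $\lambda$. Since $(Y_t-\lambda)\zeta_\lambda\in\cD$ and $\xi^{\lambda,t}\in\cH$,
$$
|\langle\zeta,\xi\rangle|\leq\theta\iint\|(Y_t-\lambda)\zeta_\lambda\|\,\|\xi^{\lambda,t}\|\,d\mu\,d\nu\leq\theta\sqrt q\,\|\zeta\|\|\xi\|.
$$
The last step uses $\iint ct^2\|\xi^{\lambda,t}\|^2d\mu\,d\nu\leq\|\xi\|^2$, which follows from \eqref{eq:norm}. Hence $\theta=0$. Since $b\one\in\cW$, its projection on $\cD$ has squared norm $R_+$. For $\xi\in\cH$, the vector $b\one-\xi$ has the same projection.
\end{proof}

\begin{lemma}\label{lem:coupling}
For $\zeta\in\cD$ and any continuous function $\varphi$ without zeros on $\supp\mu$,
$$
\|V^*\zeta\|^2\leq\frac{\Theta^2}{\Gamma}\Big(\int|\varphi|^{-2}d\mu\Big)\|\varphi(b)\zeta\|^2.
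$$
Moreover, $\|V\|\leq\Delta$ and $\|V\|\leq\Theta\delta$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:structure} and the Cauchy--Schwarz inequality, for a.e.\ $t$,
\begin{align*}
\|V^*\zeta\|^2&=\|(\hat b+t)a_t\zeta\|^2\leq(\Delta+t)\,\langle a_t\zeta,(b+t)a_t\zeta\rangle\\
&\leq c^2(\Delta+t)^2\Big(\int|\varphi|^{-2}d\mu\Big)\int(\lambda+t)|\varphi(\lambda)|^2\langle\zeta^{\lambda,t},(b+t)\zeta^{\lambda,t}\rangle\,\mu(d\lambda).
\end{align*}
Divide by $c(\Delta+t)^2$, integrate in $t$, and apply \eqref{eq:norm} to $\varphi(b)\zeta$. Jensen's inequality under the law proportional to $\omega^2\nu$ gives
$$
\frac1c\int\frac{\nu(dt)}{(\Delta+t)^2}=\frac1c\int\frac{\omega^2\,d\nu}{(1+\Delta\omega)^2}\geq\frac\Gamma{\Theta^2},
$$
which proves the first claim. Finally $\|V\|\leq\|b\|=\Delta$, and $\varphi=1$ gives $\|V\|\leq\Theta\Gamma^{-1/2}$.
\end{proof}

\subsubsection{Proof of the main theorems}\mbox{}

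\noindent{\bf Proof of Theorem \ref{th:bounds}: the lower bound.}
Pass to a subsequence along which $R_N\to R=\liminf R_N$. Choose equivariant estimators $G_N$ with $\cR(G_N)\to R$. Projection on the convex set $\{0\preceq M\preceq\lambda_*I_N\}$ preserves equivariance and does not increase the loss, so we may take them bounded.

Let $\varphi$ be bounded and continuous. By Lemma \ref{lem:coef},
$$
|\Av_m[g\varphi]|^2\leq C_m\Av_m[|\varphi|^2/s]\longrightarrow C_m\int\frac{|\varphi|^2}s\,dp_m.
$$
The convergence follows from \eqref{eq:textures}, since $s(x)^{-1}\prod_jt_j^2$ is bounded and continuous. The same Cauchy--Schwarz bound shows that the complex measures $\varphi\mapsto\Av_m[g\varphi]$ are bounded and tight. Along a further subsequence they converge weakly for every $m$. By the Riesz representation theorem, the limits have the form $\xi_m\,p_m$ with $\xi_m\in\cF_m$.

Paths that are not simple do not contribute to these limits, because $\Av_m[1_{\rm not\ simple}/s]\to0$ by \eqref{eq:textures}. Hence \eqref{eq:bessel} gives, for every finite family $(\varphi_m)$ of test functions,
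$$
\Big|\sum_m\int(\xi-b\one)_m\,\varphi_m\,dp_m\Big|^2\leq R\sum_mc^{-m}\int\frac{|\varphi_m|^2}s\,dp_m.
$$
By duality, $\xi\in\cF$ and $\|\xi-b\one\|^2\leq R$.

Next, multiply \eqref{eq:ward} by a product of bounded continuous functions of the individual variables other than $t_j$, and average over the corresponding indices. On the right-hand side, the deleted index $k_j$ or $k_{j-1}$ ranges over all but $m$ of the $N$ values. So the average over it converges to an integral against $\mu$. In the limit we obtain \eqref{eq:H} tested against such products, and these products determine a measure. Thus $\xi\in\cH$, and $R\geq R_-$.

\medskip
\noindent{\bf Proof of Theorem \ref{th:bounds}: the upper bound.}
Since $\hat B_N^{(d)}$ is equivariant, only the last inequality remains. Let $e_j(t)=(1+\bar\lambda+t)^{-j}$ for $j\geq1$. By Weierstrass' theorem, these functions span a dense subspace of $\cA$ for the norm $\sup_t(1+t)|w(t)|$. Given $\epsilon>0$, we can therefore choose a finite linear combination $\xi$ of vectors $T_{e_{j_1}}\cdots T_{e_{j_m}}\one$ with $\|\xi-b\one\|^2\leq R_++\epsilon$.

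Let $W$ be the same linear combination of the matrices \eqref{eq:W} of the Appendix. By Lemma \ref{lem:words},
\begin{equation}\label{eq:upper}
\lim_{d\to\infty}\lim_N\E\|W-B_N\|_2^2=\|\xi-b\one\|^2.
\end{equation}
The matrix $W$ is a polynomial in the matrices $S^\circ_{l,j}=|J_l|^{-1}\sum_{i\in J_l}e_j(\tau_i)y_iy_i^*$, $l\geq1$. Its degree and coefficients are bounded uniformly in $d$ and $N$. Fix a large $d\geq\lambda_*$ and replace each $S^\circ_{l,j}$ by $S_{l,j}$. By Lemma \ref{lem:norm}, this gives $W'\in\mathcal P_d$ with $\|W'-W\|\to0$ in probability.

By the same lemma, $\tilde B-B_N=X^{(0)}_{e_1}/\bar e_1+o_P(1)$ in operator norm, where $X^{(0)}_{e_1}$ is the centred matrix defined in the Appendix. Let $M$ be $B_N$, $I_N$ or a product of matrices $S^\circ_{l,j}$ with $l\geq1$. Then $M$ is independent of $X^{(0)}_{e_1}$, and \eqref{eq:cov} gives $\E|\langle M,X^{(0)}_{e_1}\rangle|^2=O(N^{-2})$. The elements of $\mathcal P_d$ involve finitely many products, with bounded coefficients. Therefore
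$$
\sup_{P\in\mathcal P_d}|\langle P-B_N,\tilde B-B_N\rangle|\to0\quad\text{in probability}.
$$
Expanding $\|P-\tilde B\|_2^2$ around $B_N$ shows that its minimizer over $\mathcal P_d$ has loss at most $\|W-B_N\|_2^2+o_P(1)$. The last step in the definition of $\hat B_N^{(d)}$ is the projection on $\{0\preceq M\preceq dI_N\}$, which contains $B_N$. It does not increase the loss, and it bounds the loss by $d^2$. Hence $\cR(\hat B_N^{(d)})\leq\E\|W-B_N\|_2^2+o(1)$. We conclude by \eqref{eq:upper}, letting $\epsilon\to0$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th:exact}.}
By Theorem \ref{th:bounds} it suffices to verify \eqref{eq:criterion}. Under i), take $\zeta_\lambda=\zeta$ and $q=\Gamma\Delta^2$, using $\|Y_t-\lambda\|\leq\Delta$. From now on assume ii). Set $t_0=1/\bar\omega$ and $Y=Y_{t_0}$.

\emph{Step 1: a local scale.} For nonreal $z$ let $\mathsf m(z)=\int|\lambda-z|^{-2}\mu(d\lambda)$. For $x\in\supp\mu$,
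$$
\mathsf m(x+\mathrm ir)=\int_0^\infty\mu([x-u,x+u])\,\frac{2u\,du}{(u^2+r^2)^2}.
$$
A change of variable and Assumption \ref{ass:reg} give
\begin{equation}\label{eq:scaling}
\mathsf m(x+\mathrm i\vartheta r)\geq C_0^{-1}\vartheta^{\alpha-2}\,\mathsf m(x+\mathrm ir),\qquad0<\vartheta\leq1.
\end{equation}
Let $\mathcal O=\{z\notin\mathbb R:\mathsf m(z)\leq\Gamma/(4\Theta^4)\}$, and let $\ell(x)=\dist(x,\mathcal O)$ for real $x$. The function $\ell$ is $1$-Lipschitz. For $x\in\supp\mu$, \eqref{eq:scaling} shows that $\mathsf m(z)\geq\frac12\mathsf m(x+\mathrm i|z-x|)\to\infty$ as $z\to x$. Hence $\ell(x)>0$, and by continuity
\begin{equation}\label{eq:ell}
\mathsf m(x+\mathrm i\ell(x))\geq\frac\Gamma{4\Theta^4}.
\end{equation}

\emph{Step 2: the coupling is controlled by $Y$.} For $\zeta\in\cD$,
\begin{equation}\label{eq:bY}
b\zeta-Y\zeta=V^*\zeta+V(\hat b+t_0)^{-1}V^*\zeta,
\end{equation}
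and this vector has norm at most $\Theta\|V^*\zeta\|$. For $z\in\mathcal O$, Lemma \ref{lem:coupling} with $\varphi(\lambda)=\lambda-z$ gives
$$
\|V^*\zeta\|\leq\frac1{2\Theta}\big(\|(Y-z)\zeta\|+\Theta\|V^*\zeta\|\big),
$$
that is, $\Theta\|V^*\zeta\|\leq\|(Y-z)\zeta\|$. Therefore, for every real $x$,
\begin{equation}\label{eq:relative}
\Theta\|V^*\zeta\|\leq\|(Y-x)\zeta\|+\ell(x)\|\zeta\|.
\end{equation}

\emph{Step 3: the spectrum of $Y$ is close to $\supp\mu$.} Let $y$ be in the spectrum of $Y$, and let $x$ be a nearest point of $\supp\mu$. We claim that
\begin{equation}\label{eq:spectrum}
|y-x|\leq4\Theta\varepsilon_0\,\ell(x).
\end{equation}
Since $0\leq y\leq\Delta$, we may assume that $y$ lies between two components of the support. On $\cW$, let $P$ be the projection on $\cV$. Let $Q_\pm$ be the spectral projections of $b$ above and below $y$, and put $J=Q_+-Q_-$. We have $\|[b,P]\|=\|V\|$ and, as in \cite{DK},
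$$
Q_+PQ_-=\int_0^\infty e^{-ub}Q_+[b,P]Q_-e^{ub}\,du.
$$
Hence $\|[J,P]\|=2\|Q_+PQ_-\|\leq2\|V\|/\gap(\mu)$.

Take unit vectors $\zeta\in\cD$ with $(Y-y)\zeta\to0$. Note that $PJ\zeta=[P,J]\zeta$ and $1/t_0\leq(\Theta-1)/\gap(\mu)$. By \eqref{eq:bY}, \eqref{eq:relative} and Lemma \ref{lem:coupling},
\begin{align*}
|y-x|\leq\langle J\zeta,(b-y)\zeta\rangle&\leq\|V\|\Big(\frac2{\gap(\mu)}+\frac1{t_0}\Big)\|V^*\zeta\|+o(1)\\
&\leq\frac{2\Theta\delta}{\gap(\mu)}\,\ell(y)+o(1).
\end{align*}
So $|y-x|\leq2\Theta\varepsilon_0(\ell(x)+|y-x|)$. As $2\Theta\varepsilon_0\leq\frac12$, this proves \eqref{eq:spectrum}.

\emph{Step 4: reduction to one operator.} Since $\hat b\geq0$, we have $\|(\hat b+t)^{-1}-(\hat b+t_0)^{-1}\|\leq|\omega(t)-\bar\omega|$. Minkowski's inequality gives
$$
\Big(\int\frac{\|(Y_t-\lambda)\zeta\|^2}{ct^2}\,\nu(dt)\Big)^{1/2}\leq\sqrt\Gamma\,\big(\|(Y-\lambda)\zeta\|+h\|V\|\|V^*\zeta\|\big).
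$$
Now $h\|V\|\leq\varepsilon_0\Theta$. Using \eqref{eq:relative} at $x=\lambda$, we obtain
\begin{equation}\label{eq:cost}
\int\frac{\|(Y_t-\lambda)\zeta\|^2}{ct^2}\,\nu(dt)\leq8\Gamma\,\langle\zeta,\kappa(Y,\lambda)\zeta\rangle,\qquad\kappa(y,\lambda)=(y-\lambda)^2+\varepsilon_0^2\ell(\lambda)^2.
\end{equation}

\emph{Step 5: the decomposition.} The function $\kappa$ is continuous and positive on $\mathbb R\times\supp\mu$. Set
$$
M(y)=\int\frac{\mu(d\lambda)}{\kappa(y,\lambda)},\qquad\zeta_\lambda=\kappa(Y,\lambda)^{-1}M(Y)^{-1}\zeta.
$$
Then $\int\zeta_\lambda\,d\mu=\zeta$. By \eqref{eq:cost}, the left-hand side of \eqref{eq:criterion} is at most $8\Gamma\langle\zeta,M(Y)^{-1}\zeta\rangle$.

Let $y$ and $x$ be as in Step 3. From \eqref{eq:spectrum} and $\ell(\lambda)\leq\ell(x)+|x-\lambda|$,
$$
\kappa(y,\lambda)\leq4\big((x-\lambda)^2+(3\Theta\varepsilon_0\ell(x))^2\big).
$$
By \eqref{eq:scaling}, \eqref{eq:ell} and the definition of $\varepsilon_0$,
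$$
M(y)\geq\frac14\,\mathsf m\big(x+3\mathrm i\Theta\varepsilon_0\ell(x)\big)\geq\frac{(3\Theta\varepsilon_0)^{\alpha-2}}{16\,C_0\Theta^4}\,\Gamma\geq16\,\Gamma.
$$
Thus \eqref{eq:criterion} holds with $q=\frac12$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th:single}.}
By hypothesis there is $w'\in\cA$ with $\int w'd\nu=0$ such that the polynomial
$$
f(\lambda_0,\lambda_1)=(\lambda_1-\lambda_0)\int w(t)w'(t)(\lambda_0+t)(\lambda_1+t)\,\nu(dt)
$$
does not vanish identically on $(\supp\mu)^2$. So there are integers $p,p'\geq0$ with
$$
a:=c\iint f(\lambda_0,\lambda_1)\,\lambda_0^p\lambda_1^{p'}\,\mu(d\lambda_0)\mu(d\lambda_1)\neq0.
$$
Take $e\in\cA$ with $\bar e=1$. The component of $T_e^pT_{w'}T_e^{p'}\one$ in $\cF_1$ is $\lambda_0^pw'(t_1)\lambda_1^{p'}$. Let $W$ be the matrix \eqref{eq:W} for this word, with a fixed $d>p+p'$. Lemma \ref{lem:words} gives
$$
\E\langle B_N,[S_w,W]\rangle=\E\langle[S_w,B_N],W\rangle\to a.
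$$

Clipping the eigenvalues of $F_N$ to $[0,\lambda_*]$ preserves the hypotheses and does not increase the risk, so we assume $F_N$ bounded. Then $[S_w,F_N]=[S_w-C_N,F_N]\to0$ in probability. The moment bounds of Lemma \ref{lem:norm} give $\E\langle F_N,[S_w,W]\rangle\to0$ and $\E\|[S_w,W]\|_2^2\leq C$ for some constant $C$. For real $\epsilon$, the estimator $F_N+\epsilon[S_w,W]$ is equivariant. Therefore
$$
R_N\leq\cR(F_N)-2\epsilon a+C\epsilon^2+o(1).
$$
The choice $\epsilon=a/C$ gives $\liminf(\cR(F_N)-R_N)\geq a^2/C$.\qed

\appendix
\section{Technical lemmas}
Here $d$ is fixed and Assumptions \ref{ass:regime} and \ref{ass:stat} hold. For $w\in\cA$ and $0\leq l\leq d$, let
$$
Z_w^{(l)}=\frac1{|J_l|}\sum_{i\in J_l}w(\tau_i)(y_iy_i^*-\tau_iI_N),\qquad X_w^{(l)}=Z_w^{(l)}-\E Z_w^{(l)}.
$$
Then $\E Z_w^{(l)}=(\bar w+o(1))B_N$, and different blocks are independent. For diagonal $B_N$, Wick's formula gives, uniformly in the indices,
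\begin{equation}\label{eq:cov}
\begin{split}
&\E\Big[\overline{(X_w^{(l)})_{kk'}}\,(X_{w'}^{(l)})_{jj'}\Big]\\
&\qquad=1_{k=j}1_{k'=j'}\frac{d+1}n\Big(\int w(t)w'(t)(\beta_k+t)(\beta_{k'}+t)\,\nu(dt)+o(1)\Big).
\end{split}
\end{equation}

\begin{lemma}\label{lem:norm}
For $w\in\cA$, all moments of $\|S_w\|$ and of $\|Z_w^{(l)}\|$ are bounded in $N$. Moreover, in probability,
$$
\|S_{l,j}-S^\circ_{l,j}\|\to0,\qquad\|\tilde B-B_N-X^{(0)}_{e_1}/\bar e_1\|\to0.
$$
\end{lemma}
\begin{proof}
In distribution, $y_i=B_N^{1/2}s_i'+\sqrt{\tau_i}z_i$ with $s_i'\sim\mathcal{CN}(0,I_N)$. Hence
$$
\Big\|\frac1n\sum_i\frac{y_iy_i^*}{1+\tau_i}\Big\|\leq2\lambda_*\Big\|\frac1n\sum_is_i's_i'^*\Big\|+2\Big\|\frac1n\sum_iz_iz_i^*\Big\|.
$$
The norms of these two Wishart matrices have bounded moments, which gives the first claim.

Bernstein's inequality for sums of exponential variables and a union bound show that $(1+r_i)/(1+\bar\lambda+\tau_i)\to1$ uniformly in $i$, in probability. So $\max_i(1+\tau_i)|(1+r_i)^{-j}-e_j(\tau_i)|\to0$. With the bound above, this proves $\|S_{l,j}-S^\circ_{l,j}\|\to0$, and the same argument applies to the block $J_0$. It also follows that $\frac1n\sum_ir_i-1\to\bar\lambda$, and that $r_i/(1+r_i)-(\bar\lambda+\tau_i)e_1(\tau_i)\to0$ uniformly. Substituting in the definition of $\tilde B$ gives $\|\tilde B-Z^{(0)}_{e_1}/\bar e_1\|\to0$, which is the last claim.
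\end{proof}

For $m\leq d$, we attach to the word $\xi=T_{w_1}\cdots T_{w_m}\one$ the equivariant matrix
\begin{equation}\label{eq:W}
W=\frac1{(d)_m}\sum_{\substack{1\leq l_1,\dots,l_m\leq d\\\text{distinct}}}Z_{w_1}^{(l_1)}\cdots Z_{w_m}^{(l_m)},
\end{equation}
with $W=I_N$ if $m=0$.

\begin{lemma}\label{lem:words}
Let $W$ and $W'$ be attached to the words $\xi$ and $\xi'$, and let $w\in\cA$. As $N\to\infty$,
\begin{gather*}
\E\langle W',W\rangle\to\sum_{r\leq d}\frac{(d+1)^r}{(d)_r}\langle\xi_r',\xi_r\rangle_{\cF_r},\qquad\E\langle B_N,W\rangle\to\langle b\one,\xi\rangle,\\
\E\langle[S_w,B_N],W\rangle\to\langle(\lambda_1-\lambda_0)w(t_1),\xi_1\rangle_{\cF_1}.
\end{gather*}
\end{lemma}
\begin{proof}
Replace each $Z_{w_j}^{(l)}$ by $\bar w_jB_N+X_{w_j}^{(l)}$. By Lemma \ref{lem:norm}, the error tends to $0$ in mean square. Expand the product, and expand $\xi=\prod_j(\bar w_jb+L_{w_j})\one$ in the same way. A term
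$$
\phi=f_0(\lambda_0)u_1(t_1)f_1(\lambda_1)\cdots u_r(t_r)f_r(\lambda_r)
$$
of $\xi_r$, where the $f_j$ are monomials and $u_j\in\cA$, corresponds to the term
$$
\frac1{(d)_r}\sum_{l_1,\dots,l_r\text{ distinct}}f_0(B_N)X_{u_1}^{(l_1)}f_1(B_N)\cdots X_{u_r}^{(l_r)}f_r(B_N)
$$
of $W$. By independence, two such products are orthogonal unless they use the same set of blocks.

If they do, write out their inner product as a sum over indices $k_0,\dots,k_r$ and $k_0',\dots,k_r'$, with $k_0=k_0'$ and $k_r=k_r'$. By \eqref{eq:cov}, the two factors from the same block must carry the same ordered pair of indices, so $k$ determines $k'$. If the blocks come in the same order, then $k'=k$, and the inner product tends to $(d+1)^r\langle\phi',\phi\rangle_{\cF_r}$. If the orders differ, two of the $k_j$ must coincide. There are then $O(N^r)$ terms, each of size $O(N^{-1}n^{-r})$, and their sum vanishes in the limit. Summing over the $(d)_r$ ordered tuples of blocks proves the first limit.

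Only the term with $r=0$ contributes to the second limit. For the third, write $[S_w,B_N]=\sum_{l=0}^d\frac{|J_l|}n[X_w^{(l)},B_N]$. Only the terms with $r=1$ contribute, and \eqref{eq:cov} gives the stated value.
\end{proof}

\end{document}
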